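\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\diso}{d_{\mathrm{iso}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{A Cube-Root Law for the Cost of Predicting the Isotropic Critical Dimension of a Quadratic Loss}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network trained in a random subspace reaches low loss once the subspace dimension passes a critical value. For quadratic losses, Cheng et al.\ predict this value from the Hessian in order to avoid a sweep over dimensions. We ask how many Hessian--vector products such a prediction requires. Suppose that the displacement to the minimizer is isotropic and that the loss must fall to a fraction $\eps$ of its initial excess. We prove that deciding whether the predicted dimension is at most $D$, with a factor of two of slack in both $D$ and $\eps$, takes $\Theta((D/\eps)^{1/3})$ products in the worst case. This holds for $P\ge12D$ parameters and $D^{-1/2+\gamma}\le\eps\le1/10$, for any fixed $\gamma>0$. The lower bound covers all adaptive randomized algorithms and loses no logarithm. With fewer products, one cannot even tell a Hessian of rank at most $D$ from one that needs $P/6$ latent dimensions, for $P$ as large as any fixed power of $D$. Conjugate gradients train in a slice of dimension $O(D)$ at the same order of cost, so in this regime prediction is no cheaper than training. The same law governs estimation of the effective dimension $\tr H(H+\kappa I)^{-1}$ under a trace bound. The lower bound rests on a masking property of inverse Wishart matrices.
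\end{abstract}

\section{Introduction}

Random low-dimensional reparameterization replaces the $P$ weights of a network by $\theta_0+Az$, where $A\in\R^{P\times d}$ is random and frozen and only $z\in\R^d$ is trained. Success sets in abruptly as $d$ grows \cite{li,larsen}. The usual way to locate the transition is to train at many values of $d$.

Cheng et al.~\cite{cheng} propose to compute it instead. For a quadratic loss with Hessian $H$, their master formula predicts the critical dimension from the spectrum of $H$ and the displacement to the minimizer. In a large network, $H$ is available only through products $u\mapsto Hu$, so they approximate it by its leading eigenpairs and a flat tail with the correct trace. Their experiments at scale test the formula on this surrogate, and they note that better matrix-free estimators are needed.

A Hessian--vector product costs about as much as a gradient. Prediction and training can therefore be compared in the same unit, which suggests a question: \emph{how many products does it take to predict the critical dimension, and is that fewer than it takes to train there?} There is reason to hope for a saving. A prediction is a single number, needed only roughly, and a constant number of products already estimates $\tr H$.

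We determine the worst-case cost for isotropic displacements, provided that the relative tolerance is not too small. The contributions are as follows.
\begin{itemize}
\item \textbf{Lower bound.} For $D^{-1/2+\gamma}\le\eps\le1/10$, every algorithm needs $\Omega((D/\eps)^{1/3})$ products to separate a critical dimension of at most $D$ from one that is polynomially larger (Theorem~\ref{thm:lower}). This is the main result.
\item \textbf{Prediction.} A Krylov estimator with an explicit stopping rule matches this bound, without prior knowledge of the spectrum (Theorem~\ref{thm:upper}). A rule that uses only leading eigenvalues and the trace needs $\Omega(D)$ eigenvalues (Remark~\ref{rem:ritz}).
\item \textbf{Training.} At a constant multiple of the predicted dimension, conjugate gradients reach twice the tolerance, on average over the displacement, with the same order of products (Proposition~\ref{prop:train}).
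\end{itemize}

\section{Related Work}

\paragraph{Critical dimensions.}
Li et al.~\cite{li} measured the transition, and Larsen et al.~\cite{larsen} explained it through Gaussian width. We use the predictors of \cite{cheng}. The accuracy of the underlying ridge approximation is studied in \cite{dr}. Our subject is the cost of evaluating these predictors, and our proofs do not assume that the approximation is accurate.

\paragraph{Matrix-free spectral estimation.}
Combining random probes with Lanczos quadrature is classical \cite{bfg,ucs}. The standard bounds grow with the square root of the condition number. Sketching methods estimate the effective dimension or the numerical rank from sketches at least as large as the quantity being estimated \cite{acw,mn}. Removing outliers by polynomial roots goes back to Axelsson and Lindskog \cite{al}, and Spielman and Woo \cite{sw} derived from it an iteration bound proportional to the cube root of a trace. Related tradeoffs appear in low-rank approximation \cite{bcw}, quadratic optimization \cite{liu} and spectral density estimation \cite{bjmmr}. Our upper bounds assemble these known ingredients.

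\paragraph{Query lower bounds.}
Deciding exactly whether the rank is at most $D$ takes $D+1$ products \cite{swyz}, but this does not address a gap in trace norm. Braverman et al.~\cite{bhsw} showed that a Wishart matrix keeps its form under adaptive queries; see \cite{wu} for a recent application. This conceals extreme eigenvalues and solutions of linear systems. Here the number of eigenvalues to be concealed is far larger than the number of queries.

Chewi et al.~\cite{chewi} conceal spectral sums by matching moments, after reducing $q$ adaptive queries to a block Krylov space of dimension of order $q^2$; see also \cite{bn}. We borrow their moment matching and their way of revealing a random rotation gradually. We do not pass to the block Krylov space, which would be larger than the entire mask in our construction. The new step is Lemma~\ref{lem:mask}, which analyzes the adaptive algorithm directly against an inverse Wishart block. We know of no earlier tight bound for either problem in Theorem~\ref{thm:law}.

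\section{Methodology}

\subsection{Problem Setup and Query Model}

Let $H\succeq0$ be a nonzero $P\times P$ Hessian, and let $\Delta$ be the displacement from $\theta_0$ to a minimizer. Up to a factor of two, the excess loss at $\theta_0+Az$ is $\|Az-\Delta\|_H^2$, where $\|x\|_H^2=x^\top Hx$. For $\kappa>0$, put
\begin{align*}
\cN(\kappa)&=\tr H(H+\kappa I)^{-1},\\
F_x(\kappa)&=\kappa\,x^\top H(H+\kappa I)^{-1}x=\min_u\bigl\{\|u-x\|_H^2+\kappa\|u\|^2\bigr\}.
\end{align*}
As $\kappa$ grows, $F_x(\kappa)$ increases to $F_x(\infty)=\|x\|_H^2$, while $F_x(\kappa)/\kappa$ decreases. For a standard Gaussian vector $g$, we have $\E F_g(\kappa)=\kappa\cN(\kappa)$.

\begin{definition}[Predictors of \cite{cheng} at relative tolerance $\eps$]
In the \emph{oriented mode}, let $\rho=F_\Delta$, where $H\Delta\ne0$. In the \emph{isotropic mode}, let $\rho=\E F_g$. For $0<\eps<1$, let $\kappa_\eps$ solve $\rho(\kappa_\eps)=\eps\rho(\infty)$. The predicted critical dimension is $d_\star(\eps)=\cN(\kappa_\eps)$. In the isotropic mode we write it as $\diso(\eps)$.
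\end{definition}

Up to rounding, these are the master-formula and isotropic-orientation predictors of \cite{cheng}. Their radius-only predictor is $\cN(\kappa)$ at a prescribed $\kappa$. In the isotropic mode, the definition gives
\begin{equation}\label{eq:iso}
\frac{\tr H}{\kappa_\eps}=\frac{\diso(\eps)}{\eps}.
\end{equation}

An algorithm accesses $H$ only through exact products $u\mapsto Hu$. It may choose them adaptively and at random, and all other computation is free. The \emph{query complexity} of a decision problem is the least number of products with which some algorithm is correct with probability at least $2/3$ on every input that satisfies one of the two alternatives.

\subsection{The Cube-Root Law}

\begin{theorem}[Cost of prediction]\label{thm:law}
Fix $\gamma\in(0,1/2)$. There are $c,D_0>0$ depending on $\gamma$, and an absolute constant $C$, with the following property. Let $D\ge D_0$ and $P\ge12D$ be integers, and let $D^{-1/2+\gamma}\le\eps\le1/10$. Then each of the following problems has query complexity between $c(D/\eps)^{1/3}$ and $C(D/\eps)^{1/3}$.
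\begin{enumerate}[label=\textup{(\roman*)}]
\item Decide whether $\diso(\eps)\le D$ or $\diso(2\eps)\ge2D$.
\item Given $\kappa$ and the promise $\tr H/\kappa\le D/\eps$, decide whether $\cN(\kappa)\le D$ or $\cN(\kappa)\ge2D$.
\end{enumerate}
\end{theorem}

The lower bounds follow from a stronger statement, proved in Appendix~\ref{app:lower}.

\begin{theorem}[Indistinguishable Hessians]\label{thm:lower}
Fix $\gamma\in(0,1/6]$ and $a\ge2$. There are $c,D_0>0$, depending only on $\gamma$ and $a$, with the following property. For all integers $D\ge D_0$ and $3D\le P\le D^a$, and all $0<\eps\le1/10$, there are orthogonally invariant random $P\times P$ matrices $H_0,H_1\succeq0$, both nonzero, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item with probability at least $0.95$, $\operatorname{rank}H_0\le D$ and $\tr H_0\le P/(12\eps)$;
\item with probability at least $0.95$, $H_1$ has the eigenvalue $1$ with multiplicity at least $P/3$, and $\tr H_1\le P/(12\eps)$;
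\item for every algorithm that uses at most $c\min\{(D/\eps)^{1/3},D^{1/2-\gamma}\}$ products, the laws of its output on $H_0$ and on $H_1$ are within $0.1$ in total variation.
\end{enumerate}
\end{theorem}

\paragraph{Implications of the theorem.}
In case (a), all three predictors are at most $D$. In case (b), $\cN(1)\ge P/6\ge2\eps\tr H_1$. Hence $\kappa_{2\eps}\le1$ in the isotropic mode, and
\begin{equation}\label{eq:large}
\diso(2\eps)\ge\cN(1)\ge P/6 .
\end{equation}

The two cases also differ in how the slices actually behave. In case (a), a Gaussian slice of dimension $D$ almost surely contains an exact minimizer. In case (b), let $\Delta$ be standard Gaussian, and fix any subspace $E$ of dimension at most $P/6$. Projecting onto the eigenspace of the eigenvalue $1$ gives
\[
\E_\Delta\min_{u\in E}\|u-\Delta\|_{H_1}^2\ge P/3-P/6\ge2\eps\,\E_\Delta\|\Delta\|_{H_1}^2 .
\]
The obstruction thus applies to any predictor of the mean-level transition. A displacement drawn independently of $H$ can be handed to the algorithm without affecting (c). One product then simulates one evaluation of the loss and its gradient, so the bound also covers methods based on pilot training runs.

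\begin{remark}[Leading eigenvalues and a flat tail]\label{rem:ritz}
Let $k\le D/2$, $P\ge12D$ and $\eps\le1/10$. The matrices $I_D\oplus0$ and $I_k\oplus\frac{D-k}{P-k}I_{P-k}$ have the same trace and the same $k$ leading eigenvalues. The first has $\diso(\eps)\le D$. The second has $\diso(2\eps)\ge(P-k)/2$, by the argument for \eqref{eq:large}. A rule based only on these data therefore needs more than $D/2$ eigenvalues.
\end{remark}

\subsection{Matrix-Free Prediction and Training}

Let $F^j_x(\kappa)$ be the minimum defining $F_x(\kappa)$, restricted to $u\in\operatorname{span}(Hx,\dots,H^{2j}x)$. It can be computed for all $\kappa$ at once from $2j+1$ products. Algorithm~\ref{alg} increases $j$ until the ridge scale that it can resolve falls below the critical one.

\begin{algorithm}[ht]
\caption{Prediction of the critical dimension}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Products with $H$, tolerance $\eps$, accuracy $\delta$, and $\Delta$ in the oriented mode.
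\STATE Set $\eta=\delta/10$ and draw $s=\lceil100/\eta^2\rceil$ standard Gaussian vectors $g_i$.
\STATE Write $\bar F=s^{-1}\sum_iF_{g_i}$ and $\bar F^j=s^{-1}\sum_iF^j_{g_i}$. Let $(\bar\rho,\bar\rho^j)$ be $(\bar F,\bar F^j)$ in the isotropic mode and $(F_\Delta,F^j_\Delta)$ in the oriented mode.
\STATE Set $\ell=(1+4\eta)\eps\bar\rho(\infty)$ and $\kappa^{(j)}=\bar F(\infty)/(\eta j^3)$.
\STATE Find the first $j\ge\eta^{-1/2}$ with $\bar\rho^j(\kappa^{(j)})\le\ell$.
\STATE Choose $\hat\kappa\ge\kappa^{(j)}$ with $\bar\rho^j(\hat\kappa)=\ell$.
\RETURN $\hat d=\bar F^j(\hat\kappa)/\hat\kappa$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Prediction]\label{thm:upper}
Let $0<\eps<1/2$ and $0<\delta\le1$. In either mode, with probability at least $0.9$, Algorithm~\ref{alg} uses at most $C_\delta(\tr H/\kappa_\eps)^{1/3}$ products and returns a value with
\[
(1-\delta)\,d_\star((1+\delta)\eps)\le\hat d\le(1+\delta)\,d_\star(\eps).
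\]
Here $C_\delta$ depends only on $\delta$. In the isotropic mode, the cost is $C_\delta(\diso(\eps)/\eps)^{1/3}$.
\end{theorem}

\begin{proposition}[Training]\label{prop:train}
There is an absolute constant $C$ such that the following holds in either mode. Let $0<\eps<1/2$, and let $A\in\R^{P\times d}$ have independent $N(0,1/d)$ entries, where $d\ge Cd_\star(\eps)$. With probability at least $0.9$ over $A$, for every $\Delta$, conjugate gradients started at $z=0$ reach
\[
\|Az-\Delta\|_H^2\le2F_\Delta(\kappa_\eps)
\]
within $C(\tr H/\kappa_\eps)^{1/3}$ products.
\end{proposition}

For the displacement that defines the oriented mode, the right-hand side equals $2\eps\|\Delta\|_H^2$. In the isotropic mode, its mean over a Gaussian $\Delta$ is $2\eps\,\E\|\Delta\|_H^2$. Both results are proved in Appendix~\ref{app:upper}.

\section{Discussion and Conclusion}

\paragraph{Prediction and training have the same worst-case cost.}
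In the range of Theorem~\ref{thm:law}, a latent budget $D$ can be assessed with far fewer than $D$ products. Training in a slice of dimension $O(D)$ is equally cheap, and no predictor improves on that cost by more than a constant factor in the worst case. A doubling sweep that allots $O((d/\eps)^{1/3})$ products to dimension $d$ has total cost comparable to its last stage. Prediction retains other advantages: it never applies $A$, and the same Krylov spaces serve every larger tolerance.

\paragraph{Limitations and future directions.}
The results concern quadratic losses and exact arithmetic. The constants are large, and we report no experiments. The lower bound is a worst-case statement, so particular network Hessians may be easier. For $\eps$ below $D^{-1/2}$, we prove a lower bound of only $D^{1/2-\gamma}$ and do not determine the complexity. We also leave open the worst-case cost, as a function of $d_\star$ and $\eps$ alone, when the displacement is correlated with $H$.

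\paragraph{Conclusion.}
For an isotropic displacement and a fixed tolerance $\eps\le1/10$, a budget of $q$ Hessian--vector products locates critical dimensions up to order $q^3$. In the worst case, it cannot separate a dimension of that order from one that is polynomially larger.

\appendix
\numberwithin{equation}{section}

\section{Proofs of the Upper Bounds}\label{app:upper}

The following is a ridge version of the argument in \cite{al,sw}.

\begin{lemma}[Krylov approximation]\label{lem:krylov}
Let $R(z)=\|Bz-b\|^2+\kappa\|z\|^2$ and $M=B^\top B$. For $j\ge1$, the minimum of $R$ over $\operatorname{span}\{M^iB^\top b:0\le i<2j\}$ is at most $(1+e_j)\min R$, where
\[
e_j=\frac1{4j^2}+\frac{\tr M}{4\kappa j^3}.
\]
\end{lemma}

\begin{proof}
Put $\tau=\tr M/j$. Fewer than $j$ eigenvalues $\lambda_i$ of $M$ exceed $\tau$. With $\sin^2\theta=(\lambda+\kappa)/(\tau+\kappa)$, define
\[
p(\lambda)=\frac{\sin((2j+1)\theta)}{(2j+1)\sin\theta}\prod_{\lambda_i>\tau}\frac{\lambda_i-\lambda}{\lambda_i+\kappa}.
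\]
This is a polynomial in $\lambda$ of degree at most $2j$, with $p(-\kappa)=1$. On the spectrum of $M$,
\[
(\lambda+\kappa)p(\lambda)^2\le(\tau+\kappa)/(2j+1)^2\le\kappa e_j .
\]
Let $z_*=(M+\kappa I)^{-1}B^\top b$. Since $\lambda+\kappa$ divides $1-p(\lambda)$, the vector $z=z_*-p(M)z_*$ lies in the stated span. Finally,
\[
R(z)-R(z_*)=\|p(M)z_*\|_{M+\kappa I}^2\le e_j\kappa\|z_*\|^2\le e_jR(z_*).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\kappa_-=\kappa_\eps$ and $\kappa_+=\kappa_{(1+\delta)\eps}$. A positive semidefinite Gaussian quadratic form has variance at most twice its squared mean. By Chebyshev's inequality, with probability at least $0.94$, $\bar F$ is within a factor $1\pm\eta$ of its mean at each of $\kappa_-$, $\kappa_+$ and $\infty$. We work on this event.

Lemma~\ref{lem:krylov} with $B=H^{1/2}$ and $b=H^{1/2}x$ gives $F_x\le F^j_x\le(1+\eta)F_x$ for all $x$, whenever $j\ge\eta^{-1/2}$ and $\kappa\ge\kappa^{(j)}$. For such $j$ and $\kappa$, using $\eta\le1/10$,
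\begin{align*}
\kappa\le\kappa_-&\ \Longrightarrow\ \bar\rho^j(\kappa)\le\frac{(1+\eta)^2}{1-\eta}\,\eps\bar\rho(\infty)<\ell,\\
\kappa\ge\kappa_+&\ \Longrightarrow\ \bar\rho^j(\kappa)\ge\frac{(1-\eta)(1+10\eta)}{1+\eta}\,\eps\bar\rho(\infty)>\ell .
\end{align*}
The algorithm therefore stops no later than the first admissible $j$ with $\kappa^{(j)}\le\kappa_-$. By continuity $\hat\kappa$ exists, and it lies in $[\kappa_-,\kappa_+]$. Since $\bar F(\kappa)/\kappa$ decreases,
\[
(1-\eta)\cN(\kappa_+)\le\hat d\le(1+\eta)^2\cN(\kappa_-).
\]

The Krylov spaces are nested, so the cost is at most $(s+1)(2j+1)=O_\delta(1+(\tr H/\kappa_\eps)^{1/3})$. The additive constant can be absorbed. Indeed $\rho(\kappa)\ge\rho(\infty)\kappa/(\tr H+\kappa)$, which gives $\tr H/\kappa_\eps\ge1/\eps-1\ge1$. The last claim is \eqref{eq:iso}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:train}]
Put $\kappa=\kappa_\eps$, $B=H^{1/2}A$ and $b=H^{1/2}\Delta$. The matrix
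\[
\hat Q=(H+\kappa I)^{-1/2}BB^\top(H+\kappa I)^{-1/2}
\]
is the sample covariance of $d$ independent centered Gaussian vectors with covariance $Q=H(H+\kappa I)^{-1}$. Koltchinskii and Lounici \cite{kl} prove that
\[
\E\|\hat Q-Q\|\le C'\bigl(\sqrt{\|Q\|\tr Q/d}+\tr Q/d\bigr)
\]
for an absolute constant $C'$. Here $\|Q\|\le1$ and $\tr Q=d_\star(\eps)$. For large $C$, Markov's inequality gives $\|\hat Q-Q\|\le1/4$ and $\tr B^\top B\le20\tr H$ with probability at least $0.9$.

On this event, $BB^\top+\kappa I\succeq\frac34(H+\kappa I)$, and so
\[
\min R=\kappa\,b^\top(BB^\top+\kappa I)^{-1}b\le\tfrac43F_\Delta(\kappa).
\]
Choose $j=O((\tr H/\kappa)^{1/3})$ with $e_j\le1/2$. After $2j$ steps, conjugate gradients minimize $\|Bz-b\|^2\le R(z)$ over the space in Lemma~\ref{lem:krylov}, which proves the claim.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

Each hard Hessian is a random rotation of a direct sum. The first summand, the \emph{mask}, is an inverse Wishart matrix. The second, the \emph{bulk}, has smaller eigenvalues and differs between the two cases. We show that an algorithm effectively sees only inner products, and that the mask confines it to $O(\log D)$ matrix moments of the bulk. We then make those moments agree.

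Throughout, $\mathcal W(n,\nu)$ is the law of $OO^\top$ for an $n\times\nu$ standard Gaussian matrix $O$. Terms $o(1)$ refer to $D\to\infty$ with $a$ and $\gamma$ fixed, uniformly in the other parameters and in the algorithm.

\subsection{Reduction to inner products}

A \emph{Gram algorithm} with $q$ steps interacts with a symmetric $P\times P$ matrix $T$ as follows. Let $\bar Z_0$ be a $P\times q$ standard Gaussian matrix. At step $t$, the algorithm sees $\bar\Gamma_{t-1}=\bar Z_{t-1}^\top\bar Z_{t-1}$ and chooses $v_t\in\R^{q+t-1}$. Then
\[
\bar Z_t=[\bar Z_{t-1},\;T\bar Z_{t-1}v_t].
\]
The output depends only on $\bar\Gamma=\bar\Gamma_q$ and on independent randomness.

\begin{lemma}[Simulation]\label{lem:gram}
Let $P>2q$. For every algorithm that uses $q$ products, there is a Gram algorithm with $q$ steps such that, for every $T$, its output has the same law as the original output on $UTU^\top$ with $U$ Haar distributed.
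\end{lemma}

\begin{proof}
We reveal $U$ gradually, as in \cite{chewi}. Before step $t$, we have revealed $U^\top$ on the span $\mathcal S$ of the earlier queries and responses. Its image $\mathcal S'$ is spanned by known combinations of the columns of $\bar Z_{t-1}$, and has been built without using column $t$ of $\bar Z_0$. Conditionally, $U^\top$ is a uniform orthogonal extension of this map.

Let $u$ be the next query. If $u\notin\mathcal S$, then $U^\top$ sends its normalized component in $\mathcal S^\perp$ to a uniform unit vector in $\mathcal S'^\perp$. Take this vector to be the normalized component in $\mathcal S'^\perp$ of column $t$ of $\bar Z_0$, and enlarge $\mathcal S$ and $\mathcal S'$ accordingly. Now $U^\top u=\bar Z_{t-1}v_t$, where $v_t$ is computable from $\bar\Gamma_{t-1}$ and the simulated history.

The response is $Uy$, where $y=T\bar Z_{t-1}v_t$. Its component in $\mathcal S$ and the length of its remaining component are determined by $\bar\Gamma_t$. The direction of the remaining component is uniform in $\mathcal S^\perp$, so the simulator draws it. Enlarging both spaces again completes the step.
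\end{proof}

By conditioning on its private randomness, we may take the Gram algorithm to be deterministic. Pad each $v_t$ with zeros and write $V=[v_1,\dots,v_q]\in\R^{2q\times q}$. We may assume that $V$ always has rank $q$. A dependent step produces a known combination of earlier columns, so it can be skipped and replaced by an independent step at the end.

\subsection{Adaptive queries to an inverse Wishart matrix}

For a surjective affine map $\phi$, let $\delta_0(\phi(y))\,dy$ be the measure on $\phi^{-1}(0)$ obtained by disintegrating Lebesgue measure along $\phi$. The next lemma uses the classical conjugacy of the inverse Wishart law, and plays the role of the Wishart lemma in \cite{bhsw}.

\begin{lemma}[Likelihood and posterior]\label{lem:iw}
Let $\Sigma=\sigma W^{-1}$, where $\sigma>0$, $W\sim\mathcal W(n,\nu)$ and $\nu\ge n$. Let $x_1,\dots,x_t$, with $t<n$, be linearly independent queries, each depending on earlier responses $y_s=\Sigma x_s$. Write $X_s=[x_1,\dots,x_s]$, $Y_s=\Sigma X_s$, $X=X_t$ and $Y=Y_t$.
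\begin{enumerate}[label=\textup{(\alph*)}]
\item With respect to the iterated measure $\prod_s\delta_0(X_{s-1}^\top y_s-Y_{s-1}^\top x_s)\,dy_s$, the responses have density
\[
f_t(X,Y)\propto\frac{\det(X^\top Y)^{(\nu-n+2t-1)/2}}{\det(Y^\top Y)^{(\nu+t)/2}}\exp\Bigl(-\frac\sigma2\tr\bigl[(X^\top Y)^{-1}X^\top X\bigr]\Bigr)
\]
on $X^\top Y\succ0$. The constant depends only on $n,\nu,t,\sigma$.
\item Given the responses, $\Sigma^{-1}=X(X^\top Y)^{-1}X^\top+\sigma^{-1}W'$, where $W'$ vanishes on $\col Y$ and has law $\mathcal W(n-t,\nu+t)$ on $(\col Y)^\perp$.
\item For a fixed unit vector $e$, the direction of $W^{-1}e$ is distributed as that of $\chi_{\nu-n+2}\,e+\xi$, where $\xi$ is an independent standard Gaussian vector in $e^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $\Sigma$ is proportional to $\det\Sigma^{-(\nu+n+1)/2}\exp(-\frac\sigma2\tr\Sigma^{-1})$. First take $X=\binom I0$, and write
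\[
Y=\binom{Q}{B},\qquad S=\Sigma_{22}-BQ^{-1}B^\top,\qquad O=\binom{-Q^{-1}B^\top}{I}.
\]
The change of variables $\Sigma\mapsto(Q,B,S)$ has unit Jacobian. Moreover, $\col O=(\col Y)^\perp$ and
\begin{gather*}
\det\Sigma=\det Q\det S,\qquad \Sigma^{-1}=XQ^{-1}X^\top+OS^{-1}O^\top,\\
\det(O^\top O)=\det(Y^\top Y)/(\det Q)^2 .
\end{gather*}
Given $Y$, the matrix $S^{-1}$ is therefore Wishart with $\nu+t$ degrees of freedom and scale $(\sigma O^\top O)^{-1}$. This gives (b). Integrating out $S$ produces a constant times $\det(O^\top O)^{-(\nu+t)/2}$, which gives (a).

Rotation invariance extends this to orthonormal $X$. Under $(X,Y)\mapsto(XR,YR)$ with $R$ invertible, the measure $dY$ gains a factor $|\det R|^n$. The skew-symmetric constraint $X^\top Y-Y^\top X$ transforms with Jacobian $|\det R|^{t-1}$. The reference measure thus gains $|\det R|^{n-t+1}$, while the formula for $f_t$ gains the reciprocal. The statement (b) is unchanged. Hence (a) and (b) hold for every fixed $X$ of full rank.

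These formulas are continuous in $(X,Y)$. Consequently, under the law in (b) at time $s-1$, any next query has a response with density $f_s/f_{s-1}$ and leads to the law in (b) at time $s$. Induction on $s$ covers adaptive queries.

For (c), apply (a) with $t=1$ and $x_1=e$, and write $y_1=\alpha(e+w)$ with $w\perp e$. The density of $w$ is proportional to $(1+\|w\|^2)^{-(\nu+1)/2}$, which is the density of $\xi/\chi_{\nu-n+2}$.
\end{proof}

\subsection{The masking lemma}

Let $D^{1/4}\le q\le D^{1/2}$, and set
\begin{equation}\label{eq:mask}
\begin{gathered}
L=\lceil\log D\rceil,\qquad n=\lceil q^2/L\rceil,\qquad \nu=n+q+1,\qquad\sigma=9n,\\
\Sigma=\sigma W^{-1},\qquad W\sim\mathcal W(n,\nu).
\end{gathered}
\end{equation}
The singular values of an $n_1\times n_2$ standard Gaussian matrix, with $n_1\ge n_2$, lie within $\sqrt{n_2}+r$ of $\sqrt{n_1}$ with probability at least $1-2e^{-r^2/2}$ \cite{ds}. Thus $\|W\|\le9n$ with probability $1-o(1)$. Also $\E\tr W^{-1}=n/(\nu-n-1)=n/q$. With probability at least $0.99-o(1)$, therefore,
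\begin{equation}\label{eq:good}
\Sigma\succeq I,\qquad\tr\Sigma\le900\,n^2/q .
\end{equation}

\begin{lemma}[Masking]\label{lem:mask}
There is an integer $C_a$ such that the following holds with $K=C_aL$. For $h=0,1$, fix a diagonal matrix $\Lambda_h$ with entries in $[0,1/2]$ and a matrix $G_h$ with $q$ columns and $\|G_h\|^2\le D^{a+1}$. Suppose that the moments $M^h_r=G_h^\top\Lambda_h^rG_h$ satisfy $M^0_r=M^1_r$ for $0\le r\le K$. Run a Gram algorithm on $T=\Sigma\oplus\Lambda_h$ from $\bar Z_0=\binom{G}{G_h}$, where $G$ is an $n\times q$ standard Gaussian matrix independent of $\Sigma$. Then the two laws of $\bar\Gamma$ are within $0.02+o(1)$ in total variation.
\end{lemma}

\begin{proof}
Let $Z_t$ consist of the first $n$ rows of $\bar Z_t$. Write
\[
Z=Z_q=[G,Y],\qquad \Gamma_t=Z_t^\top Z_t,\qquad\Gamma=\Gamma_q,\qquad J=\tbinom0{I_q}.
\]
The mask receives the queries $X=ZV$ and returns $Y=ZJ=\Sigma X$. Since the bulk is fixed, these queries depend only on $G$ and on earlier responses of the mask. By induction and Lemma~\ref{lem:iw}(a), both $Z_t$ and $X_t$ have full column rank almost surely.

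Define a $q\times2q$ polynomial matrix $\pi(z)=\sum_i\pi_iz^i$ recursively: its first $q$ columns form $I_q$, and its column $q+t$ is $z\pi(z)v_t$. A bulk row with eigenvalue $\lambda$ that starts as $g^\top$ ends as $g^\top\pi(\lambda)$. Hence
\begin{equation}\label{eq:bulk}
\bar\Gamma=\Gamma+B_h,\qquad B_h=\sum_{i,j}\pi_i^\top M^h_{i+j}\pi_j ,
\end{equation}
and $B_h$ is a deterministic function of $V$.

\medskip\noindent\emph{Step 1: the likelihood.}
For a $k\times k$ matrix $\Gamma'\succ0$, put $\psi(\Gamma')=(\det\Gamma')^{(n-k-1)/2}$. Up to constants, Lebesgue measure on $G$ pushes forward to $\psi(\Gamma_0)\,d\Gamma_0$. Polar coordinates in $(\col Z_{t-1})^\perp$ show that Lebesgue measure on $y_t$ pushes forward to the density $\psi(\Gamma_t)/\psi(\Gamma_{t-1})$ for the new column $(Z_{t-1}^\top y_t,\|y_t\|^2)$. These factors telescope. Define
\[
\Phi_V(\Gamma)\propto(\det\Gamma)^{(n-2q-1)/2}\,e^{-\tr(G^\top G)/2}\,f_q(X,Y)\,\mathbf 1\{\Gamma\succ0\}.
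\]
This is a function of $\Gamma$ and $V$ alone, because $G^\top G$ and $Y^\top Y$ are blocks of $\Gamma$, while $X^\top X=V^\top\Gamma V$ and $X^\top Y=V^\top\Gamma J$. By Lemma~\ref{lem:iw}(a), it is the density of $\Gamma$. The reference measure is Lebesgue measure on $\Gamma_0$, followed, for each $t$, by Lebesgue measure on the new column multiplied by
\begin{equation}\label{eq:ref}
\prod_{s<t}\delta_0\bigl((V^\top\Gamma J)_{st}-(V^\top\Gamma J)_{ts}\bigr).
\end{equation}

Passing from $\Gamma$ to $\bar\Gamma$ translates each new column by a vector determined by $v_1,\dots,v_t$, and hence by the earlier columns. The constraints are preserved, since $V^\top B_hJ$ is symmetric. It follows that $\bar\Gamma$ has density $\Phi_V(\bar\Gamma-B_h)$ with respect to the same construction, with $\bar\Gamma$ in place of $\Gamma$ in \eqref{eq:ref}. Since $V$ is a function of $\bar\Gamma$, this last reference measure does not depend on $h$. The total variation distance is therefore
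\begin{equation}\label{eq:tv}
\E_0\Bigl(1-\frac{\Phi_V(\Gamma+B_0-B_1)}{\Phi_V(\Gamma)}\Bigr)_+ ,
\end{equation}
where $\E_0$ refers to the run with $h=0$. We work in that run from now on.

\medskip\noindent\emph{Step 2: the responses stay away from the starting vectors.}
Define the nonnegative quantities
\[
\Theta=\tr\bigl[(X^\top Y)^{-1}X^\top X\bigr],\qquad
\Psi=\log\frac{\det(G^\top G)\det(Y^\top Y)}{\det\Gamma}.
\]
Taking expected traces in Lemma~\ref{lem:iw}(b) gives
\[
\E\Theta=\frac{n\nu-(n-q)(\nu+q)}{\sigma}=\frac{q(2q+1)}{9n}\le\frac L3 .
\]

By Gram--Schmidt, $\Psi=\sum_t\log\beta_t$, where
\[
\beta_t=\frac{\dist(y_t,\col Y_{t-1})^2}{\dist(y_t,\col Z_{t-1})^2}.
\]
Condition on the history before step $t$. The space $\mathcal F=\col Z_{t-1}\cap(\col Y_{t-1})^\perp$ has dimension $q$ and contains the nonzero vector
\[
e=x_t-X_{t-1}(X_{t-1}^\top Y_{t-1})^{-1}Y_{t-1}^\top x_t .
\]
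Apply Lemma~\ref{lem:iw}(b) at time $t-1$ to $x_t=\Sigma^{-1}y_t$, and use $X_{t-1}^\top y_t=Y_{t-1}^\top x_t$. This shows that the projection of $y_t$ onto $(\col Y_{t-1})^\perp$ is $\sigma W'^{-1}e$, where $W'\sim\mathcal W(n-t+1,\nu+t-1)$.

By Lemma~\ref{lem:iw}(c), this projection has the direction of $\chi_{q+1+2t}\,e/\|e\|+\xi$. Splitting that vector between $\mathcal F$ and its orthogonal complement shows that $\beta_t-1$ is distributed as a ratio $\chi^2_{2q+2t}/\chi^2_{n-t+1-q}$ of independent variables. For large $D$,
\[
\E\Psi\le\sum_t\E(\beta_t-1)\le\frac{4q^2}{n-2q-1}\le5L .
\]

By Markov's inequality, $\Psi+3\Theta\le600L$ with probability at least $0.99$. Let $\mathcal E$ be the event that this bound holds together with \eqref{eq:good} and $I\preceq G^\top G\preceq2nI$. Its probability is at least $0.98-o(1)$.

\medskip\noindent\emph{Step 3: the polynomial $\pi$ is bounded on the unit disc.}
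Work on $\mathcal E$, and let $z\in\mathbb C$ with $|z|\le1$. The matrix $R_z=\bigl[\binom{I_q}0,\,J-zV\bigr]$ is upper triangular with unit diagonal, and
\[
ZR_z=[G,\;Y-zX],\qquad\pi(z)R_z=[I_q,\;0].
\]
Let $S_z=G^\top(I-\Pi_z)G$, where $\Pi_z$ is the orthogonal projector onto the complex column space of $Y-zX$. For $w=R_z\binom{w_1}{w_2}$, we have $\pi(z)w=w_1$ and $\|Zw\|^2\ge w_1^*S_zw_1$. Thus
\begin{equation}\label{eq:pi}
\|\pi(z)\Gamma^{-1/2}\|^2\le1/\lambda_{\min}(S_z).
\end{equation}

Because $\det R_z=1$, the Schur complement formula gives
\[
\det\Gamma=\det S_z\cdot\det\bigl[(Y-zX)^*(Y-zX)\bigr].
\]
For $\lambda\ge1$, we have $|\lambda-z|^2\le\lambda^2+3\lambda$. Since $\Sigma\succeq I$, it follows that
\[
(Y-zX)^*(Y-zX)\preceq Y^\top Y+3X^\top Y .
\]
Also $X^\top Y(Y^\top Y)^{-1}Y^\top X\preceq X^\top X$, so $\tr[(Y^\top Y)^{-1}X^\top Y]\le\Theta$. The determinant of $(Y-zX)^*(Y-zX)$ is therefore at most $e^{3\Theta}\det(Y^\top Y)$, and
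\[
\det S_z/\det(G^\top G)\ge e^{-\Psi-3\Theta}\ge e^{-600L}.
\]
The eigenvalues of $S_z$ relative to $G^\top G$ lie in $(0,1]$, so the smallest is at least their product. Hence $S_z\succeq e^{-600L}G^\top G\succeq e^{-600L}I$. Now \eqref{eq:pi} and Cauchy's estimate give
\[
\|\pi_i\Gamma^{-1/2}\|\le e^{300L}\qquad\text{for every }i.
\]

\medskip\noindent\emph{Step 4: comparison of the likelihoods.}
We have $\|M^h_r\|\le2^{-r}D^{a+1}$, and the terms with $i+j\le K$ in \eqref{eq:bulk} cancel in $B_0-B_1$. On $\mathcal E$, if $C_a$ is large enough,
\[
\|\Gamma^{-1/2}(B_0-B_1)\Gamma^{-1/2}\|\le2e^{600L}D^{a+1}\sum_{r>K}(r+1)2^{-r}\le D^{-4}.
\]
Replacing $\Gamma$ by $\Gamma+B_0-B_1$ thus changes each of $\Gamma$, $G^\top G$, $X^\top X$ and $Y^\top Y$ by a factor within $1\pm D^{-4}$ in the semidefinite order. The change in $X^\top Y$ is symmetric, and its quadratic form at $w$ has absolute value at most
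\[
D^{-4}\|Xw\|\|Yw\|\le D^{-4}\|\Sigma\|\,w^\top X^\top Yw .
\]
All five matrices therefore change by factors within $1\pm\epsilon'$, where $\epsilon'=900D^{-4}n^2/q=o(1)$. In particular, they remain positive definite.

The determinants in $\Phi_V$ have size at most $2q$ and exponents $O(n)$. Moreover, $\tr G^\top G\le2nq$, and $\Sigma\succeq I$ gives $\sigma\Theta\le9nq$. So $\log\Phi_V$ changes by $O(\epsilon'nq)=O(n^3D^{-4})=o(1)$, since $n\le D$. The expectation \eqref{eq:tv} is at most $\mathbb P(\mathcal E^c)+o(1)$.
\end{proof}

\subsection{Two bulks with matching moments}

Choose nodes $\xi_0,\dots,\xi_K\in[0,1/2]$ that maximize the absolute Vandermonde determinant. Their Lagrange polynomials $\ell_j$ are ratios of such determinants, so $|\ell_j|\le1$ on $[0,1/2]$.

\begin{lemma}[From scalar moments to matrix moments]\label{lem:match}
Let $k\ge1$ and $N\ge2q+8k$. Let $\mu_0,\mu_1$ be probability measures on $[0,1/2]$ with equal moments up to degree $kK$. Let the diagonal matrix $\Lambda_h$ contain each node $N$ times, $N'$ independent samples from $\mu_h$, and a fixed number of zeros. Let $G_h$ be an independent standard Gaussian matrix with $q$ columns. Then the two laws of $(G_h^\top\Lambda_h^rG_h)_{0\le r\le K}$ have total variation distance at most
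\[
C_kN'\bigl((K+1)q/\sqrt N\bigr)^k,
\]
where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
The fixed zeros contribute the same independent term in both cases and can be ignored. By Lagrange interpolation, the moment of order $r\le K$ is $\sum_j\xi_j^r\Omega_j$, where
\[
\Omega_j=W_j+\sum_{i=1}^{N'}\ell_j(\lambda_i)g_ig_i^\top .
\]
Here the $W_j\sim\mathcal W(q,N)$, the $\lambda_i\sim\mu_h$ and the Gaussian vectors $g_i$ are independent.

Change the law of the $\lambda_i$ one index at a time. In a single step, discarding the other summands and revealing $g=g_i$ can only increase the distance. Rotate so that $g$ lies along the first axis. Only the $(1,1)$ entry of each $W_j$ is then shifted. Given the other entries, that entry is a constant plus an independent $\chi^2_{N-q+1}$ variable. It suffices to compare the two mixtures $\E_\lambda\varphi(\cdot-s)$, where $\varphi$ is the joint density of $K+1$ such variables and $s=\|g\|^2(\ell_j(\lambda))_j$.

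Each chi-squared density is a convolution of $k$ gamma densities of shape at least $N/(4k)\ge2$. These vanish at zero, are unimodal, and have maximum $O(\sqrt{k/N})$, so their derivatives have $L^1$ norm $O(\sqrt{k/N})$. Placing at most one derivative on each factor gives $\|\partial^\alpha\varphi\|_1=O_k(N^{-k/2})$ for $|\alpha|=k$.

Expand $\varphi(\cdot-s)$ in $s$ through order $k-1$. The Taylor polynomial has degree at most $kK$ in $\lambda$, so its mean is the same under $\mu_0$ and $\mu_1$. The remainder has $L^1$ norm $O_k\bigl(((K+1)\|g\|^2)^kN^{-k/2}\bigr)$. Use $\E\|g\|^{2k}=O_k(q^k)$ and sum over the $N'$ steps.
\end{proof}

\begin{lemma}[Hiding an atom]\label{lem:atom}
For every $m\ge1$, there are probability measures $\omega_0$ on $[1/4,m^2]$ and $\omega_1$ on $[0,m^2]$ that have equal moments up to degree $m$ and satisfy $\omega_1(\{0\})\ge1/2$.
\end{lemma}

\begin{proof}
Put $b_j=\binom{2m}{m+j}/\binom{2m}m\le1$, and define a signed measure $\omega$ by
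\[
\int p\,d\omega=\sum_{j=-m}^m(-1)^jb_j\,\frac{p(j^2)-p(1/4)}{1-4j^2}.
\]
If $p$ is a polynomial of degree at most $m$, the fraction is a polynomial in $j$ of degree less than $2m$. The sum is a finite difference of order $2m$, so it vanishes.

The mass of $\omega$ at $0$ is $1$. Its total absolute mass on the positive squares is less than $\sum_{j\ge1}2/(4j^2-1)=1$. Its total mass is zero, so the atom at $1/4$ is negative. The positive and negative parts of $\omega$ thus have the same mass, which is less than $2$. Normalize them to obtain $\omega_1$ and $\omega_0$, respectively.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q=\lfloor c\min\{(D/\eps)^{1/3},D^{1/2-\gamma}\}\rfloor$, where $c\le1$ is chosen below. For large $D$, we have $D^{1/4}\le q\le D^{1/2}$. Take the mask from \eqref{eq:mask} and $K=C_aL$ from Lemma~\ref{lem:mask}. Set
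\begin{gather*}
k=\lceil2(a+1)/\gamma\rceil,\qquad m=kK,\qquad u=1/(16m^2),\\
N=\lceil D^{1-\gamma}\rceil,\qquad N'=\lceil0.7P\rceil,\qquad\zeta=uD/(2N').
\end{gather*}

Let $\tilde\omega_h$ be the image of the measure $\omega_h$ of Lemma~\ref{lem:atom} under $x\mapsto\zeta+x/(4m^2)$. Both images are supported in $[\zeta,1/2]$, and $\tilde\omega_0$ is supported in $[u,1/2]$. Following a change of measure used in support-size estimation \cite{wy}, let $\mu_h$ equal $(\zeta/\lambda)\tilde\omega_h(d\lambda)$ on $\lambda>0$, with its remaining mass at $0$. Then $\mu_0$ and $\mu_1$ have equal moments up to degree $m$, and
\[
\int\lambda\,d\mu_h=\zeta,\qquad\mu_1(\{\zeta\})\ge\tfrac12,\qquad\mu_0(\{\lambda>0\})\le\frac\zeta u=\frac D{2N'} .
\]

Form $\Lambda_h$ as in Lemma~\ref{lem:match}, with enough zeros to make its size $P-n$. This is possible because $n+(K+1)N=o(D)$. With an independent Haar matrix $U$, put
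\[
H_h=\zeta^{-1}U(\Sigma\oplus\Lambda_h)U^\top .
\]

\emph{Spectra.} With probability $1-o(1)$, at most $0.6D$ samples from $\mu_0$ are nonzero, so $\operatorname{rank}H_0\le D$. With probability $1-o(1)$, at least $P/3$ samples from $\mu_1$ equal $\zeta$.

\emph{Traces.} The sum of the samples has mean $N'\zeta=uD/2$, which tends to infinity, and variance at most its mean. It is therefore at most $0.72P\zeta$ with probability $1-o(1)$. Since $P\zeta\ge uD/2$, the nodes contribute $o(P\zeta)$. On \eqref{eq:good},
\[
\tr\Sigma\le\frac{3600q^3}{L^2}\le3600c^3\cdot16k^2C_a^2\,\frac{uD}{\eps}\le\frac{P\zeta}{100\eps},
\]
provided that $c$ is small enough in terms of $a$ and $\gamma$. Using $\eps\le1/10$, we obtain
\[
\tr H_h\le(0.73+0.01/\eps)P\le P/(12\eps).
\]
This proves (a) and (b).

\emph{Indistinguishability.} The known factor $\zeta^{-1}$ is irrelevant to the algorithm. By Lemma~\ref{lem:gram}, it suffices to treat a deterministic Gram algorithm on $\Sigma\oplus\Lambda_h$. Since $q/\sqrt N\le D^{-\gamma/2}$ and $N'\le D^a$, the bound in Lemma~\ref{lem:match} is $O(K^k/D)=o(1)$. Also $\|G_h\|^2\le2Pq\le D^{a+1}$ with probability $1-o(1)$.

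We can therefore couple $(\Lambda_0,G_0)$ and $(\Lambda_1,G_1)$, independently of $(\Sigma,G)$, so that the hypotheses of Lemma~\ref{lem:mask} hold with probability $1-o(1)$. Applying that lemma conditionally bounds the total variation distance by $0.02+o(1)$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
For the lower bounds, apply Theorem~\ref{thm:lower} with $\gamma/3$ in place of $\gamma$, with $a=2$, and in dimension $12D$. Pad with zeros to dimension $P$, which changes neither $\diso$ nor $\cN$. The assumption on $\eps$ gives $(D/\eps)^{1/3}\le D^{1/2-\gamma/3}$. By \eqref{eq:large}, cases (a) and (b) satisfy the two alternatives of (i), and those of (ii) after multiplication by $\kappa$. A correct algorithm would separate $H_0$ from $H_1$ with advantage at least $2\cdot0.95\cdot\frac23-1>0.1$. It must therefore exceed the budget in (c).

For the upper bound in (i), run Algorithm~\ref{alg} with $\delta=1/4$, stopping it after $C_{1/4}(D/\eps)^{1/3}$ products. Choose the first alternative exactly when it has returned $\hat d\le5D/4$. By Theorem~\ref{thm:upper}, this is correct with probability at least $0.9$, since the second alternative forces $\hat d\ge3D/2$ on the event of that theorem.

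For (ii), average $F^j_g(\kappa)/\kappa$ over a constant number of Gaussian vectors $g$, with $j=O((D/\eps)^{1/3})$. By Lemma~\ref{lem:krylov} and Chebyshev's inequality, this estimates $\cN(\kappa)$ to relative error $1/4$ with probability at least $0.9$, which separates the alternatives.
\end{proof}

\end{document}
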